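# SHARP DIMENSION LIMITS FOR STEIN CONFIDENCE SETS BASED ON ITERATED PARAMETRIC BOOTSTRAPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A confidence ball for the mean $\theta$ of a $N_d(\theta,I)$ sample of size $n$ can be centred at a Stein estimator, which shrinks towards a subspace $\mathbb L$, and calibrated by $j$ nested levels of the parametric bootstrap. We determine what such iteration achieves as $d\to\infty$, for the James–Stein shrinkage constant, $\dim\mathbb L=o(d)$ and exact bootstrap distributions. When resampling is centred at the sample mean, its adaptive version or the Stein estimator, the coverage error vanishes uniformly over $\theta$ at distance at least one from $\mathbb L$ if and only if $d=o(n^{(2j+2)/(2j+3)})$. Beyond this order the coverage tends to 0 or 1 at some such $\theta$. If $d$ is proportional to $n$, at least $(1/2-o(1))\log d/\log\log d$ levels are needed. For $d\log^2d\le n\le d^{1+o(1)}$ we find the critical number of levels to first order. These limits come from the resampling centre. With a rescaled centre of Beran's type, $j$ levels give coverage error $O(d^{-(j-1)/2})$, provided the squared distance from $\theta$ to $\mathbb L$ exceeds a large enough multiple of $d/n$.

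*Key words and phrases:* Confidence set, coverage error, high dimension, iterated bootstrap, lower bound, prepivoting, Stein estimator.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent $N_d(\theta,I)$ vectors with mean $\bar X$. Let $J$ be the orthogonal projection, of rank $k$, whose kernel is a given subspace $\mathbb L$. We study confidence balls centred at the generalized Stein estimator
$$T_{n,S}=\bar X-n^{-1}c\|J\bar X\|^{-2}J\bar X .$$
Cheung, Lee and Young (2006) calibrated sets based on $T_{n,S}$ by several parametric bootstraps, for fixed $d$ and general location families and roots. Their most accurate scheme is the adaptive bootstrap. Its coverage error at $\theta\notin\mathbb L$ is $O(n^{-1})$, and a second level of resampling reduces this to $O(n^{-3/2})$. The theory of Beran (1987) and Hall and Martin (1988) suggests that further levels bring further gains.

The benefit of shrinkage is governed by the signal-to-noise ratio
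$$\gamma=n\|J\theta\|^2/d .$$
For $c=k-2$ and large $k\approx d$, the fraction of risk saved is about $1/(1+\gamma)$. This tends to zero in the regime where $d$ and $\theta\notin\mathbb L$ are fixed. We therefore ask how large a dimension $j$ levels of resampling can handle, and whether some fixed $j$ reaches the regime of bounded $\gamma$.

The closest earlier work is Beran (1995). He showed that correct bootstrap critical values as $d\to\infty$ require a resampling mean whose length estimates that of $J\theta$ well. He obtained coverage error $O(d^{-1/2})$, and $O(d^{-1})$ by a refined construction. Zhao and Candès (2022) use a similar rescaling in generalized linear models. Samworth (2005) also bootstraps Stein sets, and Casella and Hwang (2012) survey the area. In other models of growing dimension, Bellio, Kosmidis, Salvan and Sartori (2022) treat one level of parametric bootstrap, and Koike (2024) treats a double wild bootstrap. Koltchinskii and Zhilova (2021) allow any number of levels, but for bias correction, which is a linear iteration. We know of no published dimension thresholds for the calibration of Stein sets at arbitrary depth.

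Our lower bounds concern the resampling centres used by Cheung, Lee and Young, with $c=k-2$, $k/d\to1$ and resamples of size $n$. Uniformly over $\|J\theta\|\ge1$, the single bootstrap is valid exactly when $d=o(n^{4/5})$, the double bootstrap exactly when $d=o(n^{6/7})$, and $j$ levels exactly when $d=o(n^{(2j+2)/(2j+3)})$. No fixed depth reaches $d\asymp n$. We also show that a rescaled centre removes the obstacle. For $\gamma$ above a constant depending on $j$ and the confidence level, it gives coverage error $O(d^{-(j-1)/2})$. In that range of $\gamma$ this improves on Beran's $O(d^{-1})$ once $j\ge4$.

The difficulty is that, near the threshold for depth $j$, every shallower set has coverage tending to 0 or 1. Calibration then selects nominal levels far out in the tails, where ordinary Edgeworth expansions give no information. We measure coverage on the scale of chi quantiles instead. On that scale, calibration is a holomorphic map with bounds free of $d$, apart from an exponentially small error.

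Section 2 defines the procedures. Section 3 treats the usual centres, first at fixed and then at growing depth. Section 4 treats the rescaled centre, and Section 5 discusses $\theta$ near $\mathbb L$. Proofs are given in the Appendix.

## 2. Bootstrap Iteration at Arbitrary Depth

We consider the resampling centres
$$Y_\delta=\bar X-\delta n^{-1}c\|J\bar X\|^{-2}J\bar X\quad(\delta=0,1),\qquad Y_B=\bar X-J\bar X+\Big(1-\frac{k}{n\|J\bar X\|^2}\Big)_+^{1/2}J\bar X .$$
Thus $Y_0=\bar X$ and $Y_1=T_{n,S}$, while $Y_B$ follows the rescaling idea of Beran (1995). Fix a threshold $\tau\ge0$. Put $\hat\theta=\bar X-J\bar X$ if $\|J\bar X\|\le\tau$, and otherwise let $\hat\theta$ be the chosen centre. The conventional bootstrap has $\tau=0$. The adaptive bootstrap of Beran (1997) and Cheung, Lee and Young (2006) uses $Y_0$, with $\tau$ a negative power of $n$.

Write $G(r)=\mathbb P(\chi_d^2\le dr^2)$ for $r\geq0$. The confidence set of depth $j$ and its coverage probability are
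$$\mathcal I_j(\alpha)=\big\{\vartheta:(n/d)^{1/2}\|T_{n,S}-\vartheta\|\le x_j(\alpha,\hat\theta)\big\},\qquad \pi_j(\alpha,\theta)=\mathbb P_\theta\{\theta\in\mathcal I_j(\alpha)\},$$
where
$$x_0(\alpha,\theta)=G^{-1}(\alpha),\qquad x_{j+1}(\alpha,\theta)=x_j\big(\pi_j^{-1}(\alpha,\theta),\theta\big).\tag{1}$$
Here $\pi_j^{-1}(\alpha,\theta)=\inf\{\beta\in[0,1]:\pi_j(\beta,\theta)\ge\alpha\}$, with $\inf\emptyset=1$ and $G^{-1}(1)=\infty$. All these functions are nondecreasing in $\alpha$.

The set $\mathcal I_0$ has the classical radius, $\mathcal I_1$ is the bootstrap set and $\mathcal I_2$ is the double bootstrap set. For the adaptive centre, $\mathcal I_1$ and $\mathcal I_2$ are the sets $\mathcal I$ and $\mathcal I^*$ of Cheung, Lee and Young. Bootstrap probabilities are taken to be exact, with no Monte Carlo error.

Fix $\alpha\in(0,1)$, put $r_0=G^{-1}(\alpha)$, and define the *radial error*
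$$\mathcal E_j(\theta)=G^{-1}\{\pi_j(\alpha,\theta)\}-r_0 .$$
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(\alpha)$. The central limit theorem gives, uniformly in $j$, $n$ and $\theta$,
$$\pi_j(\alpha,\theta)=\Phi\{z_\alpha+(2d)^{1/2}\mathcal E_j(\theta)\}+o(1)\qquad(d\to\infty).\tag{2}$$

We use the following conditions.

(C1) $3\le k\le d$ and $0<c\le 2d$.

(C2) $\|J\theta\|\ge2\tau$.

(C3) $d\to\infty$, $k/d\to1$ and $c=k-2$.

Condition (C1) is assumed throughout. Finally, define
$$A_j(r)=\frac{rc(2k-4-c)}{2d^2}\;j!\;\prod_{i=1}^j\frac{r^2(k-2-2i)+2c(1-r^2)-b}{d},\tag{3}$$
where $b=2\delta c$ for the centre $Y_\delta$ and $b=k$ for $Y_B$.

## 3. First Approach: Resampling from a Point Estimate

In this section the centre is $Y_0$ or $Y_1$.

### 3.1. Fixed depth

**Theorem 1.** *For each $j\ge0$ there is a constant $K$, depending only on $\alpha$ and $j$, such that (C2) and $\gamma\ge K$ imply*
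$$\big|\mathcal E_j(\theta)-A_j(r_0)\gamma^{-j-1}\big|\le K\gamma^{-j-2}.$$

For fixed $d$, fixed $\theta\notin\mathbb L$ and $\tau\to0$, the coverage error is therefore
$$G'(r_0)A_j(r_0)\gamma^{-j-1}+O(n^{-j-2}).$$
The simulation design of Cheung, Lee and Young has $d=8$, $k=7$, $c=5$ and $\delta=0$. At $\alpha=0.95$ every factor of the product in (3) is negative. The error then has exact order $n^{-j-1}$ and alternates in sign with the depth.

Since $K$ does not depend on $d$, Theorem 1 also locates the dimension at which each depth fails.

**Corollary 1.** *Assume (C3) and fix $j\ge0$.*

(i) *Suppose that (C2) holds, that $\gamma\ge4K$ with $K$ as in Theorem 1, and that $d^{1/2}\gamma^{-j-1}\to\lambda\in[0,\infty]$. Then*
$$\pi_j(\alpha,\theta)\to\Phi\big(z_\alpha+(-1)^{\delta j}\,j!\,\lambda/\sqrt2\big).$$

(ii) *If $\tau\le1/2$, then $\sup_{\|J\theta\|\ge1}|\pi_j(\alpha,\theta)-\alpha|\to0$ if and only if $d=o(n^{(2j+2)/(2j+3)})$.*

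Part (i) includes the case of a large constant $\gamma$, for which $\lambda=\infty$. Resampling from $T_{n,S}$ then gives limiting coverage 0 at odd depths and 1 at even depths. Table 1 lists the first few cases.

Table 1. Critical order of $d$, and limiting coverage when $d$ is of larger order but $d=o(n)$, under (C3) with $\|J\theta\|=1$ and $\tau\le1/2$.

| Depth $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Critical order | $n^{2/3}$ | $n^{4/5}$ | $n^{6/7}$ | $n^{8/9}$ |
| Limit with centre $\bar X$ | 1 | 1 | 1 | 1 |
| Limit with centre $T_{n,S}$ | 1 | 0 | 1 | 0 |

### 3.2. Growing depth

Higher dimensions require $j$ to grow. The next theorem gives upper and lower bounds that agree up to a factor exponential in $j$.

**Theorem 2.** *Assume (C3). There is a constant $K$, depending only on $\alpha$, such that the following holds for all large $d$. If $1\le j\le d^{1/2}$ and $\gamma_0\ge\max(Kj^2,\,4n\tau^2/d)$, then*
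$$K^{-j}\,j!\,\gamma_0^{-j-1}\le\sup_{\theta:\,\gamma_0\le\gamma\le2\gamma_0}|\mathcal E_j(\theta)|\le\sup_{\theta:\,\gamma\ge\gamma_0}|\mathcal E_j(\theta)|\le K^j\,j!\,\gamma_0^{-j-1}.$$

**Corollary 2.** *Assume (C3), $\tau\le1/2$ and $n\le d^{1+o(1)}$. Fix $\eta\in(0,1)$, and put*
$$\gamma_0=\max(n/d,\ \log^2d),\qquad j^*=\frac{\log d}{2\log(\gamma_0/\log d)} .$$

(i) *If $1\le j\le(1-\eta)j^*$, there are means $\theta$ with $\|J\theta\|\ge1$ along which $\min\{\pi_j(\alpha,\theta),1-\pi_j(\alpha,\theta)\}\to0$.*

(ii) *If $n\ge d\log^2d$ and $j=\lceil(1+\eta)j^*\rceil$, then $\sup_{\|J\theta\|\ge1}|\pi_j(\alpha,\theta)-\alpha|\to0$.*

In particular, when $n=O(d)$, uniformly correct coverage requires at least $(1/2-o(1))\log d/\log\log d$ nested levels.

## 4. Second Approach: Resampling from a Rescaled Estimate

Under (C3) and for large $\gamma$, replacing $\theta$ by $Y_0$ raises $\gamma$ by about one, and replacing it by $Y_1$ lowers $\gamma$ by about one. Each level of calibration in effect takes a unit difference of the previous error. This accounts for the factor $j!\gamma^{-j}$ and for the signs in Table 1. The centre $Y_B$ leaves $\gamma$ nearly unchanged, and each level then gains a power of $d$ as well.

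**Theorem 3.** *Let the centre be $Y_B$. For each $j\ge1$ there is a constant $K$, depending only on $\alpha$ and $j$, such that (C2) and $\gamma\ge K$ imply*
$$\big|\mathcal E_j(\theta)-A_j(r_0)\gamma^{-j-1}\big|\le Kd^{-j/2}\gamma^{-j-2}$$
*and*
$$|\pi_j(\alpha,\theta)-\alpha|\le Kd^{-(j-1)/2}\gamma^{-j-1}.$$

Under (C3) with $\alpha\ne1/2$, we have $r_0^2-1\sim z_\alpha(2/d)^{1/2}$. Formula (3) with $b=k$ then gives
$$A_j(r_0)\sim\tfrac12\,j!\,\{-z_\alpha(2/d)^{1/2}\}^j .$$
So the order $d^{-(j-1)/2}$ is exact when $\gamma$ is a large constant. For the root $\|T_{n,S}-\theta\|$ in this regime, neither rescaling alone nor a fixed number of iterations alone gives correct coverage. Rescaling together with a double bootstrap does.

## 5. $\theta$ close to $\mathbb L$

For fixed $d$, Cheung, Lee and Young found that their methods fail when $n\|J\theta\|^2$ is of order one. Corollary 1 shows that, under (C3) and with the usual centres, failure at depth $j$ extends out to $n\|J\theta\|^2\asymp d^{1+1/(2j+2)}$. Subject to (C2), it extends no further.

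All our upper bounds require $\gamma$ to exceed a constant that grows with the depth. In particular, Theorem 3 does not cover $\theta\in\mathbb L$. We do not claim that Corollary 2(i) is sharp when $n$ is of smaller order than $d\log^2d$. Whether any depth suffices for the usual centres when $n\asymp d$ remains open.

## A. Appendix

The letter $C$ denotes positive constants that depend only on $\alpha$. The quantile $r_0$ is bounded away from 0 and $\infty$, and $|r_0-1|\le Cd^{-1/2}$. The function $G$ extends to an entire function. On the positive axis $G'\le Cd^{1/2}$, and on $[r_0/2,2r_0]$ we have $G'\ge e^{-Cd}$. Put
$$g(r)=\frac{G''(r)}{d\,G'(r)}=\frac{1-1/d}{r}-r .$$

We use two standard facts about holomorphic maps between complex Banach spaces. A bound on a ball gives bounds on the derivatives on smaller balls, by Cauchy's inequalities. The fixed point of a uniform contraction is holomorphic in the parameters if the contraction is jointly holomorphic.

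### A.1. Reduction to three variables

Write $t=t(\theta)=\gamma^{1/2}$, $\epsilon=1/t$, $\kappa=c/d$ and $q=d-k$. Decompose
$$(n/d)^{1/2}(\bar X-\theta)=\varrho\,\omega,$$
where $\varrho$ has distribution function $G$ and $\omega$ is independent and uniform on the unit sphere. Let $\mathbb E$ denote the average over $\omega$. Put
$$w=\omega^{\rm T}J\theta/\|J\theta\|,\qquad p=\|\omega-J\omega\|^2,\qquad y=1-p .$$
Then $\mathbb Ew=0$, $\mathbb Ew^2=1/d$ and $\mathbb Ey=k/d$. Fix a point $\omega_0$ of the sphere at which $w=0$ and $p=q/d$.

We have $t(\bar X)^2=t^2N$, where $N=1+2\epsilon\varrho w+\epsilon^2\varrho^2y$. The root $\ell=(n/d)^{1/2}\|T_{n,S}-\theta\|$ is
$$\ell=\varrho\Big\{1-\frac{2\kappa\epsilon\varrho w+\epsilon^2(2\kappa\varrho^2y-\kappa^2)}{\varrho^2N}\Big\}^{1/2}.\tag{4}$$
If $\|J\bar X\|>\tau$ and $t(\bar X)>2$, then $t(\hat\theta)=t+\zeta$, where
$$\zeta=\frac{N^{1/2}-1}{\epsilon}-\frac{\delta\kappa\epsilon}{N^{1/2}}\ \text{ for }Y_\delta,\qquad \zeta=\frac{(N-\epsilon^2k/d)^{1/2}-1}{\epsilon}\ \text{ for }Y_B.\tag{5}$$
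As $\epsilon\to0$,
$$\ell=\varrho-\kappa w\epsilon+O(\epsilon^2),\qquad \zeta=\varrho w+\tfrac12\epsilon\{\varrho^2(y-w^2)-b/d\}+O(\epsilon^2).\tag{6}$$
The joint law of $\ell$ and $t(\hat\theta)$ depends on $\theta$ only through $t$. By induction, the same is true of $x_j$ and $\pi_j$.

### A.2. A nonlinear mean with bounds free of the dimension

The event $\{\varrho\le R(\omega)\}$ has probability $\mathbb EG(R)$. We need to continue $G^{-1}\{\mathbb EG(R)\}$ to a complex neighbourhood that does not shrink with $d$, although $G$ varies on the scale $d^{-1/2}$. We do this by a Cole–Hopf type transformation of the heat flow, in a function space modelled on that of Lei and Lin (2011).

Give the monomial $w^{m_1}p^{m_2}$ the degree $m=m_1+2m_2$. For a complex power series $F=\sum F_{m_1m_2}w^{m_1}p^{m_2}$, define
$$\|F\|=\sum(1+m)2^m|F_{m_1m_2}|,\qquad [F]=\sum m(1+m)2^m|F_{m_1m_2}| .$$
The series with $\|F\|<\infty$ form a Banach algebra $\mathcal A$. Each defines a smooth function on the sphere, with $|F(\omega)|\le\|F\|$.

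**Lemma 1.** *There are $a'>0$, depending only on $\alpha$, and a holomorphic function $\mathcal P$ on $\{R\in\mathcal A:\|R-r_0\|<a'\}$, such that $|\mathcal P(R)-r_0|<r_0/2$ and*
$$G(\mathcal P(R))=\mathbb EG(R),\qquad C^{-1}\le\frac{|\mathcal P(R)-1|+1/d}{|R(\omega_0)-1|+1/d}\le C.\tag{7}$$
*The function $\mathcal P$ fixes constants, is real on real series, and is unchanged by the substitution $w\mapsto-w$.*

**Proof.** Let $\mathcal L$ be $d^{-1}$ times the Laplacian of the sphere. Since $w^{m_1}p^{m_2}$ is the restriction of a homogeneous polynomial of degree $m$,
$$\mathcal L(w^{m_1}p^{m_2})=-\lambda_mw^{m_1}p^{m_2}+\frac{m_1(m_1-1)}{d}w^{m_1-2}p^{m_2}+\frac{2m_2(2m_2+q-2)}{d}w^{m_1}p^{m_2-1},$$
where $\lambda_m=m(m+d-2)/d\ge m/2$. The last two coefficients are nonnegative and sum to at most $\lambda_m$. Their monomials have at most a quarter of the norm of $w^{m_1}p^{m_2}$.

Write $P_s=e^{s\mathcal L}$. For a monomial $F$, the polynomial $P_sF$ therefore has nonnegative coefficients, and $(d/ds)\|P_sF\|\le-\frac38[P_sF]$. Integrating and summing over monomials extends $P_s$ to a strongly continuous semigroup on $\mathcal A$, with
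$$\|P_sF\|+\frac38\int_0^s[P_{s'}F]\,ds'\le\|F\|.\tag{8}$$

Put $\mathcal N=w\partial_w+2p\partial_p$. The inner product of the spherical gradients of $F$ and $H$ is
$$\Gamma(F,H)=F_wH_w+4pF_pH_p-(\mathcal NF)(\mathcal NH).$$
For monomials of degrees $m$ and $m'$, its norm is at most $2mm'(1+m+m')2^{m+m'}$. Hence, for general $F$ and $H$,
$$\|\Gamma(F,H)\|\le2\big(\|F\|[H]+[F]\|H\|\big).\tag{9}$$

Let $\mathcal X$ be the Banach space of continuous paths $v:[0,\infty)\to\mathcal A$ with finite norm
$$\|v\|_{\mathcal X}=\sup_s\|v_s\|+\int_0^\infty[v_s]\,ds .$$
By (9), the map $V(v)=g(r_0+v)\Gamma(v,v)$ is holomorphic from $\{\|v\|_{\mathcal X}<r_0/2\}$ into $L^1((0,\infty);\mathcal A)$, with norm at most $C\|v\|_{\mathcal X}^2$. Consider the equation
$$v_s=P_s(R-r_0)+\int_0^sP_{s-s'}V(v)_{s'}\,ds' .$$
By (8), the right side has $\mathcal X$-norm at most $4\|R-r_0\|+C\|v\|^2_{\mathcal X}$. By Cauchy's inequality it is a contraction of a small ball of $\mathcal X$ when $\|R-r_0\|<a'$. Both radii depend only on $\alpha$. The solution $v$ is holomorphic in $R$.

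Put $u=r_0+v$ and
$$\mathcal P(R)=\mathbb ER+\int_0^\infty\mathbb EV(v)_s\,ds=\lim_{s\to\infty}\mathbb Eu_s .$$
This is holomorphic and lies within $r_0/2$ of $r_0$. The last three properties in the lemma follow from uniqueness of $v$. Since $[v_s]$ is integrable, it tends to zero along some sequence $s\to\infty$. Along that sequence $u_s\to\mathcal P(R)$ uniformly on the sphere.

On the sphere, $v_s$ and hence $V(v)_s$ are continuous in $s$ in every $C^l$ norm. So $u$ is a classical solution of
$$\partial_su=\mathcal Lu+g(u)\Gamma(u,u).$$
By the definition of $g$, this implies $\partial_sG(u)=\mathcal LG(u)$. Thus $\mathbb EG(u_s)$ is constant, which proves the identity in (7).

For the inequalities, write
$$\mathcal L=\{2(q/d)\partial_p-\mathcal N\}+d^{-1}\{\partial_w^2+4p\partial_p^2-\mathcal N^2+2\mathcal N\}.$$
The first operator vanishes at $\omega_0$, so $|\mathcal Lu_s(\omega_0)|\le C[v_s]/d$. Also $|g(u)|\le C(|u-1|+1/d)$. Therefore
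$$|\partial_su_s(\omega_0)|\le C[v_s]\,\{|u_s(\omega_0)-1|+1/d\}.$$
Since $\int[v_s]\,ds\le C$, Gronwall's inequality, applied forwards and backwards in $s$, completes the proof. ∎

### A.3. Coverage as a holomorphic functional

For $\varrho\in\mathcal A$ with $\|\varrho-r_0\|<r_0/2$ and small complex $\epsilon$, binomial series in (4) and (5) define holomorphic $\mathcal A$-valued maps $\ell(\varrho)$ and $\zeta(\varrho)$. They satisfy $\|\ell(\varrho)-\varrho\|\le C|\epsilon|$ and $\|\zeta(\varrho)\|\le B/2$, for a constant $B$ depending only on $\alpha$.

Let $\mathcal H$ be the space of bounded holomorphic functions on $\{|z|<B\}$, with the supremum norm. For $\varphi\in\mathcal H$, the Taylor series defines $\varphi(\zeta)\in\mathcal A$, with $\|\varphi(\zeta)\|\le2\|\varphi\|$. We think of $\varphi(z)$ as the critical value used when $t(\hat\theta)=t+z$.

The map $\varrho\mapsto\varrho-\ell(\varrho)+\varphi(\zeta(\varrho))$ stays within $C(|\epsilon|+\|\varphi-r_0\|)$ of $r_0$. Choose $a\in(0,r_0/4)$ small, depending only on $\alpha$, and suppose $|\epsilon|<2a$ and $\|\varphi-r_0\|<2a$. By Cauchy's inequality the map is then a contraction, with constant $1/2$, of $\{\|\varrho-r_0\|\le r_0/4\}$. Its fixed point $R=R(\epsilon,\varphi)$ solves $\ell(R)=\varphi(\zeta(R))$ and satisfies $\|R-r_0\|<a'$.

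Apply the contraction property to constants and evaluate at $\omega$. The resulting scalar contraction has fixed point $R(\omega)$. So, for complex numbers $x$ with $|x-r_0|\le r_0/4$,
$$\big|\ell(x,\omega)-\varphi(\zeta(x,\omega))-\{x-R(\omega)\}\big|\le\tfrac12|x-R(\omega)|.\tag{10}$$
Define $\mathcal C(\epsilon,\varphi)=\mathcal P(R(\epsilon,\varphi))$, and write $D\mathcal C$ for its derivative in $\varphi$.

**Lemma 2.** *On $\{|\epsilon|<a,\ \|\varphi-r_0\|<a\}$ the function $\mathcal C$ is holomorphic, with first and second derivatives bounded by $C$. It is real for real data, and $\mathcal C(-\epsilon,\varphi(-\,\cdot))=\mathcal C(\epsilon,\varphi)$. Moreover:*

(i) *For a constant $r$, $\mathcal C(\epsilon,r)=r+A_0(r)\epsilon^2+O(\epsilon^4)$.*

(ii) *For $h\in\mathcal H$, $D\mathcal C(0,r)h=\mathbb Eh(rw)$. For $h(z)=z$, $D\mathcal C(\epsilon,r)h=\mu(r)\epsilon+O(\epsilon^2)$, where*
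$$\mu(r)=\{r^2(k-1)+2c(1-r^2)-b\}/(2d).$$

(iii) *For the centre $Y_B$, if $\varphi(0)=\psi(0)$, then $|\mathcal C(\epsilon,\psi)-1|\le C\{|\mathcal C(\epsilon,\varphi)-1|+1/d\}$.*

**Proof.** The derivative bounds are Cauchy's inequalities. Reality follows from uniqueness of $R$. So does the symmetry, because $(\epsilon,w)\mapsto(-\epsilon,-w)$ preserves $\ell$ and reverses the sign of $\zeta$.

Solving $\ell(R)=r$ in (4) gives $R=r+\kappa w\epsilon+R_2\epsilon^2+O(\epsilon^3)$, where
$$2rR_2=\kappa^2(w^2-1)+2\kappa r^2(y-2w^2).$$
By the identity in (7), the coefficient of $\epsilon^2$ in $\mathcal C(\epsilon,r)$ is
$$\mathbb ER_2+\tfrac12\kappa^2g(r)=\kappa r(k-2)/d-\tfrac12\kappa^2r=A_0(r).$$
Odd powers vanish by symmetry. This proves (i).

Differentiating the identity in (7) at $\varphi=r$ gives
$$D\mathcal C(\epsilon,r)h=\mathbb E\Big[\frac{G'(R)}{G'(\mathcal C)}\,\frac{h(\zeta(R))}{\partial_\varrho\ell(R)}\Big].$$
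At $\epsilon=0$ this is $\mathbb Eh(rw)$. By (6) and (i), up to terms $O(\epsilon^2)$,
$$\partial_\varrho\ell=1,\qquad \frac{G'(R)}{G'(\mathcal C)}=1+d\,g(r)\kappa w\epsilon,\qquad \zeta(R)=rw+\epsilon\Big\{\kappa w^2+\frac{r^2(y-w^2)}2-\frac b{2d}\Big\}.$$
For $h(z)=z$, the coefficient of $\epsilon$ is therefore
$$\kappa rg(r)+\frac\kappa d+\frac{r^2(k-1)-b}{2d}=\mu(r).$$
This proves (ii).

Part (iii) is trivial for bounded $d$, so assume $|1-r_0|\le r_0/4$. For $Y_B$ we have $\zeta(1,\omega_0)=0$. By (10), $|R(\omega_0)-1|$ is then within a factor 2 of $|\ell(1,\omega_0)-\varphi(0)|$. The latter quantity is the same for $\varphi$ and $\psi$. The inequalities in (7) now give (iii). ∎

### A.4. The holomorphic iteration

The following recursion mirrors (1), with the nominal level written as $G(r)$:
$$Q_0(r,t)=r,\qquad e_j(r,t)=\mathcal C\big(1/t,\,Q_j(r,t+\cdot)\big)-r,$$
$$\eta_j(r,t)=e_j\big(r-\eta_j(r,t),t\big),\qquad Q_{j+1}(r,t)=Q_j\big(r-\eta_j(r,t),t\big).$$
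Thus $r\mapsto r-\eta_j$ is the inverse of $r\mapsto r+e_j$. We allow complex $t$, including $t=\infty$, and holomorphy refers to the variables $(r,1/t)$.

For a constant $\Lambda\ge2B$, put $a_j=a(1+2^{-j})/4$ and
$$U_j=\{|r-r_0|<a_j,\ |t|>j\Lambda\},\qquad D_j=\{|r-r_0|<a_j,\ |t|>(j+1)\Lambda\}.$$
Giving up an equal width of domain at each step is a device from averaging theory (Neishtadt (1984)).

**Lemma 3.** *If $\Lambda$ is large enough, depending only on $\alpha$, the following hold for all $j\geq0$.*

(i) *$Q_j$ is holomorphic on $U_j$, where $|\partial_rQ_j|\le2$ and $|Q_j-r|\le C/|t|$. The function $e_j$ is holomorphic on $D_j$. Both are even in $t$ and real for real arguments.*

(ii) *$M_j=\sup_{D_j}|e_j|$ satisfies $M_j\le\min(1,a2^{-j-5})$, and $M_j\le1/j!$ if $j\le d$. Also $|\partial_re_j|\le1/2$ on the part of $D_j$ where $|r-r_0|<(a_j+a_{j+1})/2$.*

(iii) *$e_j(r,t)=A_j(r)t^{-2j-2}+O(t^{-2j-4})$ as $t\to\infty$.*

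**Proof.** In this proof, $C$ does not depend on $\Lambda$. Lemma 2 gives $M_0\le C_0/\Lambda$. Suppose that $Q_i$ and $e_i$ have been constructed for $i\le j$, with $M_i\le C_04^{-i}/\Lambda$ and $e_i(r,\infty)=0$.

*Construction of $Q_{j+1}$.* Since $a_i-a_{i+1}=a2^{-i-3}$, Cauchy's inequality gives $|\partial_re_i|\le C2^{-i}/\Lambda$ for $|r-r_0|<(a_i+a_{i+1})/2$. For large $\Lambda$ this is at most $1/2$, and $M_i\le a2^{-i-5}$. The equation for $\eta_i$ is then solved on $U_{i+1}$ by contraction, and
$$|\eta_i|\le M_i,\qquad|\eta_i(r,t)|\le2|e_i(r,t)|,\qquad|\partial_r\eta_i|\le C2^{-i}/\Lambda.\tag{11}$$
Hence $Q_{j+1}$ is holomorphic on $U_{j+1}$, and $|\partial_rQ_{j+1}|\le\prod_i(1+C2^{-i}/\Lambda)\le2$. Schwarz's lemma in $1/t$ gives
$$|\eta_i|\le M_i(i+1)\Lambda/|t|\le C_0(i+1)4^{-i}/|t|.$$
Summing the inequalities $|Q_{i+1}-Q_i|\le2|\eta_i|$ yields $|Q_{j+1}-r|\le C/|t|$.

*Bound on $e_{j+1}$.* For $(r,t)\in D_{j+1}$ and $|z|<B$, put
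$$\varphi_0(z)=Q_j\big(r-\eta_j(r,t),\,t+z\big),\qquad\varphi_1(z)=Q_j\big(r-\eta_j(r,t+z),\,t+z\big),$$
and let $h=\varphi_1-\varphi_0$. Both $\varphi_0$ and $\varphi_1$ lie within $C/|t|$ of $r$. By the definition of $\eta_j$, we have $\mathcal C(1/t,\varphi_0)=r$. Since $\varphi_1=Q_{j+1}(r,t+\cdot)$, we obtain the exact identity
$$e_{j+1}(r,t)=\mathcal C(1/t,\varphi_0+h)-\mathcal C(1/t,\varphi_0),\qquad h(0)=0.\tag{12}$$
Cauchy's inequality in $t$ gives
$$\|h\|\le2\sup_{|z|<B}|\eta_j(r,t+z)-\eta_j(r,t)|\le CM_j/\Lambda.\tag{13}$$
By Lemma 2, the difference in (12) equals $\mathbb Eh(rw)$ up to an error of at most $C\|h\|/|t|$. Because $h(0)=0$ and $\mathbb Ew=0$, we have $|\mathbb Eh(rw)|\le C\|h\|\,\mathbb Ew^2=C\|h\|/d$. So, for large $\Lambda$,
$$M_{j+1}\le\frac18\Big(\frac1{j+1}+\frac1d\Big)M_j .$$
This closes the induction and gives the bounds in (i) and (ii). Evenness and reality pass from one step to the next by Lemma 2.

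*Leading term.* Part (iii) holds for $j=0$ by Lemma 2(i). Assume it for $j$, and put $m=2j+2$ and $\epsilon=1/t$. Then $\eta_j=A_j\epsilon^m+O(\epsilon^{m+2})$. By evenness, $\partial_rQ_j=1+O(\epsilon^2)$, and $\varphi_0$ and $\varphi_1$ both equal $r+O(\epsilon^2)$. Therefore, in $\mathcal H$,
$$h(z)=A_j\big\{mz\,\epsilon^{m+1}-\tfrac12m(m+1)z^2\epsilon^{m+2}\big\}+O(\epsilon^{m+3}).$$
By (12) and Lemma 2(ii),
$$e_{j+1}=D\mathcal C(\epsilon,r)h+O(\epsilon^{m+3})=A_j\,m\Big\{\mu(r)-\frac{(m+1)r^2}{2d}\Big\}\epsilon^{m+2}+O(\epsilon^{m+3}).$$
The coefficient of $\epsilon^{m+2}$ is $A_{j+1}$ by (3). Evenness improves the remainder to $O(\epsilon^{m+4})$. ∎

From now on $\Lambda$ is fixed.

### A.5. Comparison with the bootstrap

The bootstrap differs from the holomorphic iteration because resamples can fall near $\mathbb L$, where we have no control of the critical values. The next lemma bounds the effect.

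**Lemma 4.** *There is a constant $K_0$, depending only on $\alpha$, such that (C2) and $\gamma\ge K_0(j+1)^2(1+j^2/d)$ imply*
$$|\mathcal E_j(\theta)-e_j(r_0,\gamma^{1/2})|\le\exp\Big\{-\frac{d\gamma}{256(j+1)^2}\Big\}\le\gamma^{-2j-2}.$$

**Proof.** Put $L=\gamma^{1/2}/\{4(j+1)\}$ and $t_i=\gamma^{1/2}/2+2iL$, so that $t_{j+1}=\gamma^{1/2}$. The hypothesis says that
$$dL^2\ge K_0(d+j^2)/16.\tag{14}$$
For large $K_0$ we have $L\ge\max(\Lambda,2r_0,2)$, and hence $t_0>(j+1)\Lambda$. Since $\mathbb P(\varrho>L)\le2^{d/2}e^{-dL^2/4}$, we also have
$$\nu:=\mathbb P(\varrho>L)\Big/\min_{[r_0/2,\,2r_0]}G'\le e^{-dL^2/8}.$$

For $\vartheta$ with $t(\vartheta)=t$, write
$$\bar Q_i(r,t)=x_i(G(r),\vartheta),\qquad \bar\Pi_i(r,t)=G^{-1}\{\pi_i(G(r),\vartheta)\}.$$
Let $C_1$ bound $\|D\mathcal C\|$. Define $\sigma_0=0$, $\sigma_i'=C_1\sigma_i+\nu$ and $\sigma_{i+1}=\sigma_i+6\sigma_i'$. By (14), for large $K_0$ and all $i\le j$,
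$$\sigma_i,\ \sigma_i'\le C^{j+1}\nu\le e^{-dL^2/16}\le a2^{-j-7}.\tag{15}$$
We prove by induction on $i\le j$ that, for real $r$ with $|r-r_0|<a_i$,
$$|\bar Q_i-Q_i|\le\sigma_i\quad(t\ge t_i),\qquad|\bar\Pi_i-r-e_i|\le\sigma_i'\quad(t\ge t_{i+1}).\tag{16}$$
The first inequality is trivial for $i=0$.

*From critical values to coverage.* Assume the first inequality for $i$, and sample from a mean with $t\ge t_{i+1}$. On the event $\{\varrho\le L\}$ we have $t(\bar X)\ge t_i+L$. By (C2) the threshold is then inactive. Also $\hat t=t(\hat\theta)\ge t_i$ and $|\ell-\varrho|\le2/t_0$.

Let $\sigma=\pm\sigma_i$, $\varphi=Q_i(r,t+\cdot)+\sigma$ and $R=R(1/t,\varphi)$. We claim that on this event
$$\ell-Q_i(r,\hat t)-\sigma\quad\text{has the sign of}\quad\varrho-R(\omega).$$
If $|\varrho-r_0|\le r_0/4$, this follows from (10). Otherwise, both quantities have the sign of $\varrho-r_0$. Indeed, the first differs from $\varrho-r_0$ by at most $a/2+\sigma_i+C/t_0<r_0/4$, and the second by at most $r_0/4$.

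Since $R(\omega)\le L$, it follows that
$$\mathbb P\{\ell\le Q_i(r,\hat t)+\sigma,\ \varrho\le L\}=\mathbb EG(R)=G\{\mathcal C(1/t,\varphi)\}.$$
The coverage probability is at least this value for $\sigma=-\sigma_i$. It is at most this value for $\sigma=\sigma_i$, plus $\mathbb P(\varrho>L)$. Applying $G^{-1}$ gives the second inequality in (16).

*From coverage to the next critical value.* Let $|r-r_0|<a_{i+1}$, $t\ge t_{i+1}$ and $r'=r-\eta_i(r,t)$. By (15) and Lemma 3(ii), the points $r'\pm3\sigma_i'$ lie in the interval where $x\mapsto x+e_i(x,t)$ has derivative at least $1/2$. Hence
$$\bar\Pi_i(r'-3\sigma_i',t)<r<\bar\Pi_i(r'+3\sigma_i',t).$$
As $\bar\Pi_i(\cdot,t)$ is nondecreasing, its generalized inverse at $r$ lies within $3\sigma_i'$ of $r'$. By (1) and the bound $|\partial_rQ_i|\le2$, we obtain $|\bar Q_{i+1}-Q_{i+1}|\le\sigma_i+6\sigma_i'$. This completes the induction.

Taking $i=j$, $r=r_0$ and $t=\gamma^{1/2}$ in (16), and using (15), gives the first bound of the lemma. The second follows for large $K_0$ because, by (14),
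$$(2j+2)\log\gamma=4(j+1)\log\{4(j+1)L\}\le4(j+1)(j+1+4L)\le CK_0^{-1/2}dL^2 .\qquad∎$$

### A.6. Proofs of Theorem 1 and Corollary 1

By Lemma 3 we can write
$$e_j(r_0,t)=t^{-2j-2}F_j(t^{-2}),$$
where $F_j$ is holomorphic on the disc of radius $\{(j+1)\Lambda\}^{-2}$ and $F_j(0)=A_j(r_0)$. Put
$$m_j=\sup_{|t|>(j+1)\Lambda}|e_j(r_0,t)|\le M_j .$$
The maximum principle and Schwarz's lemma give, on that disc,
$$|F_j(x)|\le m_j\{(j+1)\Lambda\}^{2j+2},\qquad|F_j(x)-A_j(r_0)|\le2m_j\{(j+1)\Lambda\}^{2j+4}|x|.\tag{17}$$
Theorem 1 follows from the second inequality, the bound $m_j\le1$ and Lemma 4.

Under (C3) we have $r_0\to1$, so $A_j(r_0)\to(-1)^{\delta j}j!/2$. If $\lambda<\infty$, then $\gamma\to\infty$, and Corollary 1(i) follows from Theorem 1 and (2). If $\lambda=\infty$, the remainder in Theorem 1 is at most $\gamma^{-j-1}/4$. Hence $(-1)^{\delta j}d^{1/2}\mathcal E_j\to\infty$, and (2) applies again.

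The condition in (ii) is equivalent to $d^{1/2}(d/n)^{j+1}\to0$. Its sufficiency follows from Theorem 1, since $\|J\theta\|\ge1$ implies $\gamma\ge n/d$. If it fails, choose $\theta$ with $\gamma=\max(n/d,4K)$. Then $\|J\theta\|\ge1$, and (i) applies along a subsequence with $\lambda>0$. ∎

### A.7. Proofs of Theorem 2 and Corollary 2

For $1\le j\le d^{1/2}$, Lemma 3(ii), (17) and Stirling's formula give $|F_j|\le C^jj!$. For large $K$, Lemma 4 applies to every $\theta$ with $\gamma\ge\gamma_0$, and its error is at most $K^{-j-1}\gamma_0^{-j-1}$. This proves the upper bound.

Under (C3), the factors of the product in (3) tend to $(-1)^\delta$, uniformly in $i\le d^{1/2}$. Hence $|F_j(0)|\ge C^{-j}j!$ for large $d$.

We use the following case of the two-constants theorem (Ransford (1995, Section 4.3)). There is an absolute constant $\beta\in(0,1)$ such that, if $F$ is holomorphic with $|F|\le M$ on $\{|x|<2\}$, then
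$$|F(0)|\le M^{1-\beta}\max_{[1/2,1]}|F|^{\beta}.$$
For large $K$ this applies to $F(x)=F_j(x/\gamma_0)$, with $M=C^jj!$. It yields a $\gamma\in[\gamma_0,2\gamma_0]$ with $|F_j(1/\gamma)|\ge C^{-j}j!$, for a new constant $C$. Thus $|e_j(r_0,\gamma^{1/2})|\ge C^{-j}j!(2\gamma_0)^{-j-1}$. For large $K$ the error from Lemma 4 is at most half of this, and the lower bound follows.

In Corollary 2, put $S=\log(\gamma_0/\log d)$. Then $\log\log d\le S=o(\log d)$, so $j^*\to\infty$ and $(j^*)^2=o(\gamma_0)$. Theorem 2 applies for $1\le j\le2j^*$ and gives
$$\log\sup_{\gamma\ge\gamma_0}|\mathcal E_j|=-(j+1)\log(\gamma_0/j)+o(\log d).$$
For large $d$, the function $(j+1)\log(\gamma_0/j)$ increases on this range. If $j/j^*\to\xi>0$, then $\log(\gamma_0/j)=S+O(\log S)$, so the function equals $(\xi/2+o(1))\log d$.

Therefore $d^{1/2}\sup_{\gamma\ge\gamma_0}|\mathcal E_j|$ tends to infinity in case (i) and to zero in case (ii). The set $\{\gamma\ge\gamma_0\}$ is contained in $\{\|J\theta\|\ge1\}$, with equality in case (ii). Both assertions now follow from (2). ∎

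### A.8. Proof of Theorem 3

Take $r=r_0$ in (12). The case $h=0$ is trivial, so suppose $h\ne0$. Having chosen $\Lambda$ large, we have $\|\varphi_0-r_0\|<a/2$ and $\|h\|<a/2$.

For complex $u$ with $|u|<a/(2\|h\|)$, the function $\varphi_0+uh$ lies within $a$ of $r_0$ and agrees with $\varphi_0$ at $z=0$. Recall that $\mathcal C(1/t,\varphi_0)=r_0$ and $|r_0-1|\le Cd^{-1/2}$. Lemma 2(iii) therefore gives
$$|\mathcal C(1/t,\varphi_0+uh)-r_0|\le Cd^{-1/2}.$$
The expression inside the modulus vanishes at $u=0$. Schwarz's lemma at $u=1$ yields $|e_{j+1}(r_0,t)|\le Cd^{-1/2}\|h\|$.

By (11) and the first inequality in (13), $\|h\|\le8m_j$. Thus $m_{j+1}\le Cd^{-1/2}m_j$, and so $m_j\le C^jd^{-j/2}$.

Substitute this bound in (17). The exponential error in Lemma 4 is at most $(d\gamma)^{-j-2}$ times a constant depending on $j$. We obtain the first assertion of the theorem, and also that $|\mathcal E_j|$ is at most a constant multiple of $d^{-j/2}\gamma^{-j-1}$. Since $G'\le Cd^{1/2}$, the bound on the coverage error follows. ∎
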